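\documentclass[aps,prx,reprint,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\begin{document}

\title{Dyadic entropy maximum of random walks with shrinking steps
from a single overlap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An unbiased random walk whose $k$th step has length $\lambda^{-k}$ can be
coarse-grained by keeping $l$ steps and replacing the rest with a uniform
displacement of the same range. Feigel and Morozov found that the Shannon
entropy of the resulting density has a cusp at $\lambda=2$, and that the cusp
is a local maximum exactly when $l\ge 6$. Their derivations rest on the
arrangement of all $2^l$ paths. We give a short, complete proof that inspects
one overlap between two paths. Splitting on the first step yields an exact
formula for the entropy added by one level of resolution, valid for
$\lambda\ge2$ and on an explicit $l$-dependent interval below $2$. The closed
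forms of the entropy, both one-sided slopes and the threshold follow by
summation. The same argument shows that, for any fixed nonzero bias in the
steps, $\lambda=2$ is not a local maximum once $l$ is large enough.
\end{abstract}

\maketitle

\section{Introduction}

The entropy of a noisy, relaxing system changes for three reasons. Noise
supplies new randomness, relaxation compresses the existing distribution, and
distinct histories may lead to the same state. The first two contributions are
usually easy to write down. The third requires knowing which histories merge.

Random walks with shrinking steps~\cite{Krapivsky2004} are among the simplest
models with all three effects. They describe linear relaxation driven by
noise: if deviations are multiplied by $r<1$ in each cycle, a kick received
$k$ cycles ago survives with weight $r^k$. Cell-size control is an example,
with $r=1/2$ for cells that add a size-independent volume and then divide in
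half~\cite{Amir2014}. For two-valued noise, $r=1/2$ is also the point at which
histories begin to merge.

Feigel and Morozov~\cite{Feigel2026} showed that this point is visible in the
entropy. They resolved $l$ steps of an unbiased walk and represented the
remaining steps by a rectangular kernel. As a function of $\lambda=1/r$, the
entropy then has slope $l(\ln2-\frac12)-1$ immediately to the left of
$\lambda=2$ and slope $-\frac l2-1$ immediately to the right. It therefore has
a local maximum there if and only if $l\ge6$.

Here, we prove this result by comparing resolution $l$ with resolution $l-1$.
The density at resolution $l$ consists of two copies of the preceding one, and
every overlap inside a copy is already accounted for in the preceding entropy.
Only the place where the copies meet remains to be examined. Close to
$\lambda=2$, each copy has at most one kernel there.

\section{Preliminaries}

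Let $\lambda>1$. A path of $l$ steps is a sequence
$c=(c_1,\dots,c_l)\in\{-1,+1\}^l$, and each path has probability $2^{-l}$. Its
endpoint and the total length of all later steps are
\begin{equation}
x_c=\sum_{k=1}^{l}c_k\lambda^{-k},\qquad
a_l=\sum_{k>l}\lambda^{-k}=\frac{\lambda^{-l}}{\lambda-1}.
\label{eq:walk}
\end{equation}
We write $t_+=\max(t,0)$ and use the convention $0\ln0=0$.

The limiting law of $x_c$ is the Bernoulli convolution; see
Ref.~\cite{Peres2000} for its history. Conditioning on the first step is a
standard tool in its study, and two earlier uses are close to ours.
Kempton~\cite{Kempton2012} considered the densities defined below, up to an
affine change of variable, and identified them as iterates of the transfer
operator (his Lemma~3.2). Our central overlap is the switch region that
appears in his work. Feng and Hu~\cite{FengHu2009} expressed the dimension of
a self-similar measure through the conditional entropy of the first step given
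the endpoint. Feng and Feng~\cite{FengFeng2021} estimated that conditional
entropy for Bernoulli convolutions and studied the dimension near $\lambda=2$.

Our recursion is a finite-resolution counterpart of the Feng--Hu formula. What
we add is the observation that, with rectangular kernels and $\lambda$ near
$2$, the conditional entropy can be read off from two paths. The proof uses no
result from these papers or from Ref.~\cite{Feigel2026}.

\section{Methods}

\subsection{Coarse-grained density and entropy}

We adopt the coarse-graining of Ref.~\cite{Feigel2026}. Each path spreads its
probability uniformly over its kernel $K_c=(x_c-a_l,\,x_c+a_l)$, which gives
the density
\begin{equation}
P_l(x)=h_l\sum_{c}\mathbf 1_{K_c}(x),\qquad
h_l=\frac{2^{-l}}{2a_l},
\label{eq:density}
\end{equation}
and the entropy
\begin{equation}
S(\lambda,l)=-\int P_l(x)\ln P_l(x)\,dx.
\end{equation}
We include $l=0$, where the only kernel is $(-a_0,a_0)$ and
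\begin{equation}
S(\lambda,0)=\ln\frac{2}{\lambda-1}.
\label{eq:base}
\end{equation}

The derivation applies whenever
\begin{equation}
\delta\equiv a_1-\frac1\lambda=\frac{2-\lambda}{\lambda(\lambda-1)}
\;\le\;\lambda^{-l}.
\label{eq:range}
\end{equation}
This inequality is strict for all $\lambda\ge2$, so by continuity it also
holds on an interval to the left of $2$. If it holds for $l$, it holds for
every smaller resolution.

\subsection{First-step entropy derivation}
\label{sec:proof}

Fix $l\ge1$ and $\lambda>1$ satisfying Eq.~\eqref{eq:range}.

\textbf{Two copies.} Write $P_l=f_++f_-$, where $f_\pm$ collects the paths
with $c_1=\pm1$. The kernels of these paths are the images of the kernels at
resolution $l-1$ under $x\mapsto(x\pm1)/\lambda$. Thus
$f_\pm(x)=\frac\lambda2P_{l-1}(\lambda x\mp1)$, and a change of variable gives
\begin{equation}
-\sum_\pm\int f_\pm\ln f_\pm\,dx=S(\lambda,l-1)+\ln\frac2\lambda.
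\label{eq:copies}
\end{equation}

\textbf{One overlap.} The leftmost kernel of $f_+$ belongs to the path
$(+,-,\dots,-)$ and starts at $\lambda^{-1}-a_1=-\delta$. Since
$f_-(x)=f_+(-x)$, the two copies can both be nonzero only on
\begin{equation}
J=\{x:|x|<\delta\}.
\end{equation}
If $J$ is nonempty, then $\lambda<2$ and so $\delta\le\lambda^{-l}<a_l$. The
leftmost kernel has length $2a_l>2\delta$ and therefore contains $J$. Every
other kernel of $f_+$ misses $J$, because changing a minus to a plus moves a
kernel to the right by at least $2\lambda^{-l}\ge2\delta$. Hence $f_+=h_l$ on
$J$, and by reflection $f_-=h_l$ on $J$.

\textbf{Entropy increment.} It follows that, for every $x$,
\begin{equation}
P_l\ln P_l=f_+\ln f_++f_-\ln f_-+(2h_l\ln2)\,\mathbf 1_J.
\end{equation}
We integrate, using Eq.~\eqref{eq:copies} and
$2h_l|J|=4h_l\delta_+=(2-\lambda)_+(\lambda/2)^{l-1}$, to obtain
\begin{equation}
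\begin{split}
S(\lambda,l)-{}&S(\lambda,l-1)\\
&=\ln\frac2\lambda-(2-\lambda)_+\Bigl(\frac\lambda2\Bigr)^{l-1}\ln2.
\end{split}
\label{eq:step}
\end{equation}

\section{Results}

The increment in Eq.~\eqref{eq:step} vanishes at $\lambda=2$. Its right slope
there is $-\frac12$ and its left slope is $\ln2-\frac12$, whatever the level.
The starting entropy in Eq.~\eqref{eq:base} has value $\ln2$ and slope $-1$.
Adding $l$ increments gives $S(2,l)=\ln2$ and, for every $l\ge1$,
\begin{equation}
\begin{aligned}
\left.\frac{\partial S}{\partial\lambda}\right|_{2^-}
&=l\Bigl(\ln2-\frac12\Bigr)-1,\\
\left.\frac{\partial S}{\partial\lambda}\right|_{2^+}
&=-\frac l2-1.
\end{aligned}
\label{eq:slopes}
\end{equation}
The right slope is negative. Since $\frac16<\ln2-\frac12<\frac15$, the left
slope is positive for $l\ge6$ and negative for $l\le5$. Therefore
\emph{$S(\lambda,l)$ has a strict, cusp-shaped local maximum at $\lambda=2$ if
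$l\ge6$, and no local maximum there if $l\le5$.} This completes the proof of
the main result of Ref.~\cite{Feigel2026}. The large-$l$ limits of the slopes
divided by $l$, namely $\ln2-\frac12$ and $-\frac12$, are the slopes of a
single increment.

The entropy itself is a geometric sum. Under condition~\eqref{eq:range},
Eqs.~\eqref{eq:base} and~\eqref{eq:step} give
\begin{equation}
\begin{split}
S(\lambda,l)={}&\ln\frac2{\lambda-1}+l\ln\frac2\lambda\\
&-2\Bigl[1-\Bigl(\frac\lambda2\Bigr)^{l}\Bigr]_+\ln2.
\end{split}
\label{eq:closed}
\end{equation}
This contains both closed forms of Ref.~\cite{Feigel2026}: their Eq.~(8) for
$\lambda$ just below $2$, and their Eq.~(11) for all $\lambda>2$. For
$l\ge2$, Eq.~\eqref{eq:closed} is false whenever condition~\eqref{eq:range}
fails (Appendix~\ref{app:range}), so the proof covers the whole range in which
the formula is true.

As an application, consider biased walks, which Ref.~\cite{Feigel2026} leaves
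for future work. Let the steps be independent, with $c_k=+1$ having
probability $p\in(0,1)$, and put $q=1-p$. Give each kernel the probability of
its path, and call the resulting entropy $S_p$. The copies are now
$f_+(x)=p\lambda P_{l-1}(\lambda x-1)$ and
$f_-(x)=q\lambda P_{l-1}(\lambda x+1)$, so $\ln(2/\lambda)$ in
Eq.~\eqref{eq:copies} becomes $H-\ln\lambda$, with $H=-p\ln p-q\ln q$.

The kernels have not moved. Under condition~\eqref{eq:range}, the same two
kernels meet on $J$, now with heights $pq^{l-1}/(2a_l)$ and
$qp^{l-1}/(2a_l)$. Since $|J|/(2a_l)=(2-\lambda)_+\lambda^{l-1}$, we find
\begin{equation}
\begin{split}
S_p(\lambda,l)-{}&S_p(\lambda,l-1)=H-\ln\lambda\\
&-(2-\lambda)_+\lambda^{l-1}\,\Psi(pq^{l-1},qp^{l-1}),
\end{split}
\end{equation}
where $\Psi(u,v)=u\ln(1+v/u)+v\ln(1+u/v)$ is the mixing function also used in
Ref.~\cite{FengFeng2021}. Consequently,
\begin{equation}
\left.\frac{\partial S_p}{\partial\lambda}\right|_{2^-}
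=-1-\frac l2+\sum_{k=1}^{l}2^{k-1}\Psi(pq^{k-1},qp^{k-1}).
\label{eq:biased}
\end{equation}
From $\ln(1+t)\le2\ln(1+\sqrt t)\le2\sqrt t$ we get $\Psi(u,v)\le4\sqrt{uv}$.
The $k$th term of the sum is thus at most $2\rho^k$, where
$\rho=2\sqrt{pq}$. If $p\ne\frac12$, then $\rho<1$ and the sum is less than
$2\rho/(1-\rho)$. In that case the left slope is negative, and $\lambda=2$ is
not a local maximum, for every $l\ge4\rho/(1-\rho)$.

\section{Discussion and Conclusion}

We have derived the dyadic entropy maximum from one identity,
Eq.~\eqref{eq:step}. Its terms are the three effects named in the
Introduction. A new step supplies entropy $\ln2$, and contraction removes
$\ln\lambda$. If the walker lands in $J$, which happens with probability
$2h_l|J|$, the two signs of the first step are equally likely and that bit is
lost. This loss switches on linearly as $\lambda$ falls below $2$ and produces
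the cusp.

The overlap-counting derivation of Ref.~\cite{Feigel2026} treats the two sides
of $\lambda=2$ separately and solves a linear system for the singly and doubly
covered lengths. Its algebra is short, but it needs three facts about the
entire family of kernels: they are disjoint for $\lambda>2$, they leave no
gaps for $\lambda<2$, and no three of them meet when $\lambda$ is just below
$2$. These facts are true, though they are not proved there. The
continuity-equation derivation in the same paper uses this picture too,
together with a velocity field and a sum over its jumps.

The proof in Sec.~\ref{sec:proof} needs none of the three facts, nor even that
the kernels tile an interval at $\lambda=2$. Its geometric content is the
position of one kernel and the distance by which a sign change moves it. For
the same reason it carries over to biased walks, where the kernels have
unequal heights and two covered lengths no longer determine the entropy.

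Like the analytical result of Ref.~\cite{Feigel2026}, our statements concern
rectangular tail kernels at finite resolution. That paper also reports
numerically that the maximum persists when the limiting distribution is binned
on a grid, and that its width scales as $1/l$. We do not prove these numerical
observations.

\appendix

\section{Exact range of the closed form}
\label{app:range}

This appendix is not needed for the proof above. Suppose that $l\ge2$ and
$\delta>\lambda^{-l}$, so that $\lambda<2$. We show that the right-hand side
of Eq.~\eqref{eq:closed}, denoted by $F$, strictly exceeds $S(\lambda,l)$.

Let $N=P_l/h_l$ count the kernels covering a point of $I=(-a_0,a_0)$. We have
$h_l\int_IN\,dx=1$, $h_l|I|=(\lambda/2)^l$ and
$S(\lambda,l)=-\ln h_l-h_l\int_IN\ln N\,dx$. The first two terms of $F$ add up
to $-\ln h_l$, so
\begin{equation}
F-S(\lambda,l)=h_l\int_I\bigl[N\ln N-2(N-1)\ln2\bigr]dx.
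\end{equation}
The integrand is strictly convex in $N$ and vanishes at $N=1,2$, so it is
positive at all other nonnegative integers. (This is the case of equally
likely hypotheses in the bound of Hellman and Raviv~\cite{Hellman1970}.) It
suffices to find an interval on which $N\ge3$.

The images of $I$ under $x\mapsto(x\pm1)/\lambda$ are $(-\delta,a_0)$ and
$(-a_0,\delta)$, which cover $I$. By induction, $P_k>0$ on $I$ for all $k$,
and hence $f_->0$ on $J$. The point $y=-\delta+2\lambda^{-l}$ lies in $J$. It
also lies inside the kernel of $(+,-,\dots,-)$, because $\lambda^{-l}<a_l$.
Changing the last sign of this path gives a second kernel of $f_+$, which
starts at $y$. Just to the right of $y$ there are thus two kernels of $f_+$
and at least one of $f_-$, as required.

\end{document}
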